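# A product inequality for in-sample and out-of-sample investment risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the mean–variance model, replica analysis yields two macroscopic relations. The true minimal risk is the geometric mean of the in-sample and out-of-sample risks, and three Sharpe ratios obey a Pythagorean theorem. We extend both to every nonnegative, convex, positively homogeneous risk measure, without a thermodynamic limit. Let the returns be Gaussian, possibly with a common random volatility, and let the constraints be convex, with inequalities that do not bind at the true optimum. We prove that, for every number of assets and periods, the expected product of the in-sample and out-of-sample risks is at most the square of the true minimal risk. The bound is attained. The proof rests on an exact identity for Gaussian saddle points on two polytopes. When every nonzero position has positive sample risk, we also prove the Pythagorean theorem in mean square, by comparing two formulas for the area of a plane convex set. Under binding constraints the product inequality can fail, and we prove a substitute with an error term for Gaussian returns.

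PACS number(s): 89.65.Gh, 02.50.-r, 02.40.Ft

## I. Introduction

An investor who applies the theory of Markowitz [1] to a finite record of returns meets three different risks. The in-sample risk $\rho_{\rm in}$ is the minimum reported by the optimizer. The out-of-sample risk $\rho_{\rm out}$ is the risk that the chosen portfolio really carries. The true minimal risk $\rho_{\rm OR}$, the object of operations research, is what could be achieved if the law of the returns were known. Only the first two can be measured directly, by fitting and validating, so one would like a law connecting them to the third.

**Table I.** Studies of sample-optimized risk, for $N$ assets and $p$ periods.

| Researchers | Risk measure | Constraints | System size | Approach |
|---|---|---|---|---|
| Pafka and Kondor [2], El Karoui [3] | variance | affine | $N,p\to\infty$ | random matrices |
| Kempf and Memmel, Kan and Smith [4] | variance | affine | finite | Wishart law |
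| Shinzato [5] | variance | budget, expected return | $N,p\to\infty$ | replica analysis |
| Ciliberti *et al.* [6], Caccioli *et al.* [7] | absolute deviation, expected shortfall | budget | $N,p\to\infty$ | replica analysis |
| Thrampoulidis *et al.* [9] | convex regression losses | convex | asymptotically sharp | Gaussian comparison |
| This paper | nonnegative, convex, homogeneous | convex, nonbinding | finite | integral geometry |

The variance is well understood (see Table I). Pafka and Kondor, and later El Karoui, quantified the underestimation of risk in large portfolios [2,3]. Kempf and Memmel, and Kan and Smith, obtained exact Gaussian sampling laws [4]. Shinzato treated independent assets with arbitrary means and variances at period ratio $\alpha=p/N>1$ [5]. He obtained the opportunity losses

$$
\kappa=\lim\frac{\rho_{\rm OR}^2}{\rho_{\rm in}^2}=\frac{\alpha}{\alpha-1},\qquad
\kappa'=\lim\frac{\rho_{\rm out}^2}{\rho_{\rm in}^2}=\Big(\frac{\alpha}{\alpha-1}\Big)^2, \tag{1}
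$$

together with a Pythagorean theorem of the Sharpe ratio. He asked for a geometric interpretation of that theorem and for further relations of a thermodynamic character.

Other risk measures have mostly been studied one at a time. Ciliberti *et al.* and Caccioli *et al.* derived order-parameter equations for absolute deviation and expected shortfall [6,7]. Gordon's inequality and its convex form allow calculations of this kind to be made rigorous [8,9]. The answers depend on the risk measure, and neither formula in Eq. (1) survives. Amelunxen *et al.* used exact formulas of integral geometry to study the feasibility of random convex programs [10].

Eliminating $\alpha$ from Eq. (1) gives $\kappa'=\kappa^2$, that is, $\rho_{\rm in}\rho_{\rm out}=\rho_{\rm OR}^2$. Our main result is that this relation does survive, as the inequality

$$
E[\rho_{\rm in}\,\rho_{\rm out}]\le\rho_{\rm OR}^2 . \tag{2}
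$$

It holds for all $N$ and $p$, for conditionally Gaussian returns with any covariance, for every nonnegative, convex, homogeneous risk measure, and for all convex constraints that are nonbinding in the sense of Section II. Roughly, a backtest understates the best achievable risk by at least the factor by which the fitted portfolio exceeds it.

Equation (2) strengthens, in this setting, the basic inequality $E\rho_{\rm in}\le\rho_{\rm OR}$ of stochastic optimization [11]. It is also a nonasymptotic, one-sided form of the balance between overfitting and estimation error that underlies Akaike's criterion and its Sharpe ratio analogue [12]. To our knowledge it is new for risk measures other than the standard deviation.

Section II sets up the model, and Section III proves Eq. (2). Section IV treats the Sharpe ratio, binding constraints and non-Gaussian returns. Section V gives examples showing that the results are sharp, and Section VI concludes. The longer calculations are in the appendices.

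## II. Model setting

Let $r\in\mathbb R^N$ be the vector of mean returns and $e=(1,\dots,1)^{\rm T}$. The returns minus their means form the $p\times N$ matrix

$$
X=TX_0\Sigma^{1/2}. \tag{3}
$$

Here $X_0$ has independent standard normal entries, $\Sigma$ is positive definite, and $T$ is a random $p\times p$ matrix independent of $X_0$. The choice $T=I$ gives independent Gaussian periods. Other choices give multivariate Student returns, exogenous stochastic volatility or serial correlation.

By a *risk measure* we mean a convex, positively homogeneous function $\rho:\mathbb R^p\to[0,\infty)$. Equivalently,

$$
\rho(y)=\max_{u\in U}\langle u,y\rangle
$$

for a compact convex set $U$ containing $0$. Examples are the standard deviation, the absolute deviation, every finite deviation measure, and the positive part of every coherent risk measure [13], such as expected shortfall or maximal loss.

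Throughout, $g$ is a standard normal vector in $\mathbb R^p$, $|\cdot|$ is the Euclidean norm, $\varphi_d$ is the standard normal density on $\mathbb R^d$, and $\varphi=\varphi_1$. We assume $\rho_0=E\rho(Tg)\in(0,\infty)$. The expected risk of a fixed portfolio $w$ is then

$$
\bar\rho(w)=E\rho(Xw)=\rho_0\,|\Sigma^{1/2}w|.
$$

The feasible set $\mathcal W$ is nonempty, closed and convex, with $0\notin\mathcal W$. Let $w^{\rm OR}$ minimize $|\Sigma^{1/2}w|$ on $\mathcal W$, and let $w^*$ minimize $\rho(Xw)$ on $\mathcal W$. We define

$$
\rho_{\rm in}=\inf_{\mathcal W}\rho(Xw),\qquad
\rho_{\rm out}=\bar\rho(w^*),\qquad
\rho_{\rm OR}=\min_{\mathcal W}\bar\rho,\qquad
\sigma=\frac{|\Sigma^{1/2}w^*|}{|\Sigma^{1/2}w^{\rm OR}|}.
$$

In model (3), $\rho_{\rm out}=\sigma\rho_{\rm OR}$. Any product containing $\rho_{\rm in}$ is read as $0$ when $\rho_{\rm in}=0$.

We call the constraints *nonbinding* if

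$$
(w-w^{\rm OR})^{\rm T}\Sigma\,w^{\rm OR}=0\quad\text{for all }w\in\mathcal W. \tag{4}
$$

This says that $w^{\rm OR}$ is also optimal in the affine hull of $\mathcal W$. It holds for all affine constraints, including the budget and expected return constraints $e^{\rm T}w=N$ and $r^{\rm T}w=NR$ of Ref. [5]. It continues to hold after adding any convex restriction that the true optimum already satisfies. An example is a ban on short selling for uncorrelated assets under the budget constraint. Such a restriction may well be active at $w^*$.

## III. Integral-geometric analysis

**Theorem 1.** *Assume Eqs. (3) and (4). For every $N$, $p$ and risk measure $\rho$, the minimizer $w^*$ exists and is unique almost surely on $\{\rho_{\rm in}>0\}$, and*

$$
E[\rho_{\rm in}\,\rho_{\rm out}]\le\rho_{\rm OR}^2 .
$$

We first normalize. Conditioning on $T$ and replacing $\rho$ by $\rho(T\,\cdot)$ reduces the problem to $T=I$. By a linear change of variables and homogeneity we may take $\Sigma=I$ and $w^{\rm OR}=(1,0,\dots,0)$. Equation (4) then gives $\mathcal W=\{1\}\times V$, where $V\subset\mathbb R^n$ is closed and convex, $n=N-1$, and $0\in V$. Write $X=(g,Z)$, $w=(1,v)$ and $\sigma=(1+|v|^2)^{1/2}$. The claim becomes

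$$
E[\sigma\rho_{\rm in}]\le E\rho(g),\qquad
\rho_{\rm in}=\inf_{v\in V}\max_{u\in U}\langle u,g+Zv\rangle . \tag{5}
$$

Until the last step of the proof, $U$ and $V$ are polytopes, $0$ is interior to $U$, and $p\ge N$. The assumption $0\in V$ is not needed before that step.

The plan is to write an expectation at the saddle point as a sum over the dimension of the faces containing it. An integration by parts relates neighboring dimensions. The sum then telescopes to $E\rho(g)$ minus a nonnegative remainder.

For a face $F$ of a polytope $\mathcal P\subset\mathbb R^d$, let $\Pi_F$ be the orthogonal projection onto its direction space and $\mathcal N_F$ its outer normal cone. Define

$$
\mu_k^{\mathcal P}[f]=\sum_{\dim F=k}\int_F\int_{\mathcal N_F}f\,\varphi_d(y)\,dy\,du,\qquad
\lambda=\frac{|\Pi_Fu|^2}{|u|^2},\qquad \xi=\frac{\langle u,y\rangle}{|u|}.
$$

The integrals use Lebesgue measure in dimensions $k$ and $d-k$. We count $\mathcal P$ as a face of itself, and $\mu_k^{\mathcal P}=0$ for $k>\dim\mathcal P$. These are Gaussian-weighted support measures, and the next lemma is a formula of Minkowski type for them [14].

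**Lemma 1.** *Let $k\ge1$, and suppose that no face of dimension $k$ or $k-1$ contains $0$. Let $m\in\mathbb R$, and let $\psi=\psi(\xi)$ be $C^1$, with $\psi$ and $\psi'$ of polynomial growth. Then*

$$
\mu_k^{\mathcal P}\Big[|u|^{m-k}\big\{k(1-\lambda)\psi+\lambda(m\psi-\xi\psi')\big\}\Big]
=\mu_{k-1}^{\mathcal P}\Big[|u|^{m-k+1}\big\{\xi\psi-(1-\lambda)\psi'\big\}\Big].
$$

The risk measure enters our calculation through the nonnegative measures

$$
a_k[\psi]=\mu_k^U\big[(1-\lambda)|u|^{1-k}\psi(\xi)\big],\qquad
b_k[\psi]=\mu_k^U\big[\lambda|u|^{1-k}\psi(\xi)\big]\qquad(0\le k\le n).
$$

They are supported on $\xi\ge0$, because $\langle u,y\rangle=\rho(y)$ for $u\in F$ and $y\in\mathcal N_F$. Also $b_0=0$. Since the normal cones of the vertices tile $\mathbb R^p$, we have $a_0[\xi]=E\rho(g)$. For $1\le k\le n$, Lemma 1 with $m=1$ reads

$$
a_k[k\psi]-a_{k-1}[\xi\psi-\psi']=b_{k-1}[\xi\psi]-b_k[\psi-\xi\psi']. \tag{6}
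$$

For a face $G$ of $V$, denote the integration variables by $v\in G$ and $z\in\mathcal N_G$. Put $\eta=\langle v,z\rangle$ and $\tilde\lambda=|\Pi_Gv|^2/\sigma^2$. The constraints enter through the nonnegative functions

$$
A_k(x)=\mu_k^V\big[(1-\tilde\lambda)\sigma^{1-k}\varphi(\sigma x+\eta)\big],\qquad
B_k(x)=\mu_k^V\big[\tilde\lambda\,\sigma^{1-k}\varphi(\sigma x+\eta)\big].
$$

With $\tilde z=z+xv/\sigma$ we have

$$
\sigma x+\eta=\frac x\sigma+\langle v,\tilde z\rangle,\qquad
\varphi(\sigma x+\eta)\varphi_n(z)=\varphi(x)\varphi_n(\tilde z)\,e^{-\langle v,\tilde z\rangle^2/2}.
$$

Hence $A_k$ and $B_k$ are smooth, and their $j$th derivatives are $O\big((1+|x|)^j\varphi(x)\big)$ for every $j\ge0$.

**Lemma 2.** *The saddle point $(u,v)$ in Eq. (5) is almost surely unique, and*

$$
E[\sigma\langle u,g\rangle]=-\sum_{k=0}^n k!\,a_k\Big[\frac{A_k'}{\varphi}\Big]-\sum_{k=1}^n(k-1)!\,b_k\Big[\frac{\xi^2B_k'}{\varphi}\Big]. \tag{7}
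$$

Lemmas 1 and 2 are proved in Appendix A. To sum Eq. (7), introduce the finite sums

$$
C_k=\sum_{j\ge0}(-1)^jA_{k+j}^{(j)},\qquad\text{so that}\qquad A_k=C_k+C_{k+1}'. \tag{8}
$$

The terms of $C_k$ have no definite sign. The main point of the proof is that their sum does.

**Lemma 3.** *We have $C_0=\varphi$. For every $k\ge0$,*

$$
Q_k:=kC_{k+1}+xC_k+C_k'+xB_k=0, \tag{9}
$$

*and $C_k(x)\ge0$ for $x\ge0$.*

*Proof.* Apply Lemma 1 with $m=0$ to the polytope $\{1\}\times V$, whose normal cones are $\mathbb R\times\mathcal N_G$. Parametrize a normal vector at $(1,v)$ as $(-\sigma x-\eta,z)$. The variable $\xi$ of Lemma 1 then equals $-x$, and the Gaussian weight becomes $\sigma\varphi(\sigma x+\eta)\varphi_n(z)\,dx\,dz$. For a smooth, compactly supported function $\chi$, the choice $\psi(\xi)=\chi(-\xi)$ gives

$$
\int(kA_k\chi-xB_k\chi')\,dx=\int\big(A_{k-1}\chi'-x(A_{k-1}+B_{k-1})\chi\big)\,dx .
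$$

Therefore, for $k\ge1$,

$$
kA_k+(xB_k)'+A_{k-1}'+xA_{k-1}+xB_{k-1}=0 .
$$

By Eq. (8), the left side is $Q_{k-1}+Q_k'$. Since $Q_k=0$ for $k>n$, downward induction proves Eq. (9).

As $B_0=0$, the case $k=0$ shows that $C_0$ is a multiple of $\varphi$. Moreover $\int C_0=\int A_0=\mu_0^V[1]=1$, so $C_0=\varphi$.

Next, $C_{k+1}(x)=\int_x^\infty(C_k-A_k)$ and $A_k=O(\varphi)$. Upward induction thus gives $C_k=o(\varphi)$ as $x\to+\infty$ for every $k\ge1$. Dividing Eq. (9) by $\varphi$ and integrating, we obtain

$$
\frac{C_k(x)}{\varphi(x)}=\int_x^\infty\frac{kC_{k+1}(t)+tB_k(t)}{\varphi(t)}\,dt\qquad(k\ge1).
$$

Since $B_k\ge0$ and $C_{n+1}=0$, downward induction gives $C_k\ge0$ on $[0,\infty)$. ∎

**Proposition 1 (exact identity).** *Let $U$ be a polytope with $0$ in its interior, let $V$ be any polytope, and let $p\ge N$. At the saddle point,*

$$
E[\sigma\langle u,g\rangle]=E\rho(g)-\sum_{k=1}^{n-1}k!\,b_k\Big[\frac{C_{k+1}}{\varphi}\Big], \tag{10}
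$$

*and every term of the sum is nonnegative.*

*Proof.* Put $\psi_k=-(k-1)!\,C_k'/\varphi$ for $k\ge1$. These functions and their derivatives have polynomial growth, and $\psi_{n+1}=0$. From $\xi\psi-\psi'=-(\varphi\psi)'/\varphi$ and Eq. (8),

$$
-\frac{k!\,A_k'}{\varphi}=k\psi_k-(\xi\psi_{k+1}-\psi_{k+1}')\quad(k\ge1),\qquad
-\frac{A_0'}{\varphi}=\xi-(\xi\psi_1-\psi_1').
$$

Insert these expressions in Eq. (7) and use Eq. (6) with $\psi=\psi_k$. All terms in $a_k$ disappear except $a_0[\xi]$, and

$$
E[\sigma\langle u,g\rangle]=a_0[\xi]+\sum_{k=1}^nb_k\Big[\xi\psi_{k+1}-\psi_k+\xi\psi_k'-(k-1)!\frac{\xi^2B_k'}{\varphi}\Big].
$$

Multiplied by $\varphi/(k-1)!$, the function in brackets is

$$
-k\xi C_{k+1}'+C_k'-\xi C_k''-\xi^2C_k'-\xi^2B_k'=Q_k-\xi Q_k'-kC_{k+1}=-kC_{k+1}.
$$

This proves Eq. (10). The sign follows from Lemma 3, because $b_k$ is supported on $[0,\infty)$. ∎

*Proof of Theorem 1.* At the saddle point, $v$ minimizes $\langle u,g+Zv\rangle$ over $V$. If $0\in V$, it follows that $\rho_{\rm in}\le\langle u,g\rangle$. Proposition 1 therefore gives Eq. (5) for polytopes. Appendix B passes to general $U$, $V$ and $p$, and proves existence and uniqueness. ∎

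## IV. Discussion

### A. Comparison with the inequality of operations research

Since $\rho_{\rm out}\ge\rho_{\rm OR}\ge E\rho_{\rm in}$, Theorem 1 gives

$$
E\rho_{\rm in}\le\sqrt{E[\rho_{\rm in}\rho_{\rm out}]}\le\rho_{\rm OR}\le\rho_{\rm out}.
$$

The two outer terms are the usual bounds on an unknown optimum [11]. The second term uses the same fitting and validation data. For the variance in the limit (1), it removes the whole bias of the usual lower bound.

Suppose that, in a sequence of models satisfying Eqs. (3) and (4), the two ratios in Eq. (1) converge in probability to positive constants $\kappa$ and $\kappa'$. Then $\rho_{\rm in}\rho_{\rm out}/\rho_{\rm OR}^2\to\sqrt{\kappa'}/\kappa$, and Fatou's lemma gives the macroscopic relation

$$
\kappa'\le\kappa^2. \tag{11}
$$

### B. Pythagorean theorem of the Sharpe ratio

Let $e$ and $r$ be linearly independent, and put

$$
S(R)=\frac{NR}{\min\{\rho(Xw):e^{\rm T}w=N,\ r^{\rm T}w=NR\}},\qquad
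S_{\max}=\max_{w\ne0}\frac{r^{\rm T}w}{\rho(Xw)}.
$$

When the maximizing position has $e^{\rm T}w>0$, $S_{\max}$ is the maximum of $S(R)$. Let $R_1$ be the return coefficient of the portfolio of least sample risk under the budget constraint alone. For the variance, Ref. [5] gives $S_{\max}^2=S^2(R_1)+S^2(\infty)$.

**Theorem 2.** *Assume Eq. (3), and suppose that almost surely $\rho(Xw)>0$ for all $w\ne0$. Then, with values in $[0,\infty]$,*

$$
E\,S_{\max}^2=E\,S^2(R_1)+E\,S^2(\infty).
$$

For example, if $T=I$, $\rho$ is a norm and $p\ge N+2$, the hypothesis holds and all terms are finite, by comparison with the Euclidean norm.

*Proof.* Change coordinates so that $\Sigma=I$. In the plane spanned by the transformed $e$ and $r$, choose orthonormal axes in which $e$ points along the first axis and $r=(r_1,r_2)$ with $r_2>0$.

Let $D$ be the projection of $\{w:\rho(Xw)\le1\}$ onto this plane. It is a convex body with $0$ in its interior. Let $h(\theta)$ be its support function and $\varrho(\theta)$ its radial function.

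The portfolio of least risk, scaled to unit risk, projects to the point $(h(0),h'(0))$. As $R\to\infty$, the optimal portfolio with return coefficient $R$, scaled in the same way, projects to a point tending to $(0,\varrho(\pi/2))$. Hence

$$
S_{\max}=|r|\,h(\arg r),\qquad S(R_1)=r_1h(0)+r_2h'(0),\qquad S(\infty)=r_2\,\varrho(\pi/2).
$$

The law of $D$ is rotation invariant. In particular $h'(0)$ exists almost surely, and we may average over rotations before taking expectations. Denote the angular average by a bar. Since $\overline{hh'}=0$, the three squares average to

$$
(r_1^2+r_2^2)\,\overline{h^2},\qquad r_1^2\,\overline{h^2}+r_2^2\,\overline{h'^2},\qquad r_2^2\,\overline{\varrho^2}.
$$

The theorem now follows from the two classical expressions for the area of $D$ [14]:

$$
\frac12\int_0^{2\pi}\varrho^2\,d\theta=\frac12\int_0^{2\pi}(h^2-h'^2)\,d\theta .\qquad∎
$$

This gives a geometric interpretation of the kind requested in Ref. [5], and it does not require the risk to be quadratic.

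### C. Maximization of the Sharpe ratio with estimated means

Theorem 1 also applies when the means are unknown. Let $\hat r$ be the sample mean, and let $\hat w$ maximize $\hat r^{\rm T}w/\rho(Xw)$, with maximum $S_{\rm in}$. Put $S_{\rm out}=r^{\rm T}\hat w/\bar\rho(\hat w)$ and $S_{\rm OR}=\max_{w\ne0}r^{\rm T}w/\bar\rho(w)$.

**Corollary 1.** *Assume Eq. (3) with $T=I$ and $p\ge N+2$. Suppose that $\rho(y)$ is unchanged when a constant is added to all entries of $y$, and is positive for nonconstant $y$. Then*

$$
E[S_{\rm in}S_{\rm out}]\ge S_{\rm OR}^2 .
$$

*Proof.* Take $\Sigma=I$. The function $w\mapsto\rho(Xw)$ depends only on the centered sample, so it is independent of $\hat r$. Given $\hat r$, the portfolio $\hat w$ minimizes it on the hyperplane $\langle\hat r,w\rangle=|\hat r|$. Write $\hat w=\hat r/|\hat r|+v$. Then

$$
S_{\rm in}S_{\rm out}=\frac{\langle r,\hat r\rangle+|\hat r|\langle r,v\rangle}{\rho_0\,\sigma\rho_{\rm in}}.
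$$

This is integrable, since $\rho_{\rm in}$ dominates a multiple of a $\chi_{p-N}$ variable. The second term has mean zero by the symmetry $v\to-v$. The law of $\sigma\rho_{\rm in}$ does not depend on $\hat r$. Jensen's inequality and Eq. (5) now give

$$
E[S_{\rm in}S_{\rm out}]=\frac{|r|^2}{\rho_0}\,E\frac1{\sigma\rho_{\rm in}}\ge\frac{|r|^2}{\rho_0^2}=S_{\rm OR}^2.\qquad∎
$$

### D. Binding constraints and non-Gaussian returns

Let

$$
c=\frac{w^{*\rm T}\Sigma\,w^{\rm OR}}{|\Sigma^{1/2}w^*|\,|\Sigma^{1/2}w^{\rm OR}|}
$$

be the true correlation between the fitted and the optimal portfolio. Under Eq. (4), $c=1/\sigma$, so $\rho_{\rm in}\rho_{\rm out}\le\rho_{\rm OR}^2$ is the same as $\rho_{\rm in}\le c\,\rho_{\rm OR}$. In this second form the relation extends to all convex constraints and to a single sample, at the price of an error term.

**Theorem 3.** *Let $\mathcal W$ be any feasible set as in Section II, not necessarily satisfying Eq. (4).*

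*(i) Assume Eq. (3) with $T=I$. Let $L=\max_{u\in U}|u|/\rho_0$ and $0<\delta<1$. With probability at least $1-\delta$, every minimizer $w^*$ satisfies*

$$
\frac{\rho_{\rm in}}{\rho_{\rm OR}}\le c+6\sqrt\epsilon+18\epsilon,\qquad
\epsilon=L\sigma\sqrt{\log\frac{8\sigma\lceil1/L\rceil}{\delta}} .
$$

*(ii) Let $X=X_0\Sigma^{1/2}$, where the entries of $X_0$ are independent with mean $0$, variance $1$ and fourth moment at most a constant $K$. Let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$. Assume that $E\rho(g)\ge1/K$, that $|u|_\infty\le K/p$ on $U$, and that $|\Sigma^{1/2}w|_\infty\le KN^{-1/2}|\Sigma^{1/2}w^{\rm OR}|$ on $\mathcal W$. Then*

$$
\frac{\rho_{\rm in}}{\rho_{\rm OR}}\le c+o_P(1),\qquad \frac{\rho_{\rm out}}{\rho_{\rm OR}}=\sigma+o(1).
$$

For the absolute deviation, and for expected shortfall at a fixed level, $L=O(p^{-1/2})$ and the conditions on $\rho$ in (ii) hold. For independent assets, the condition on $\mathcal W$ is a limit on individual positions. The proof uses standard comparison methods and is given in Appendix C.

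## V. Examples

The following examples are evaluated analytically. In all of them $T=I$, and we take $\Sigma=I$.

**Equality.** Let $\rho(y)=|y|$, and let $\mathcal W$ be affine of dimension $n$, with $1\le n<p$ and $|w^{\rm OR}|=1$. By least-squares theory, $\rho_{\rm in}\sim\chi_{p-n}$ is independent of $\sigma$, and $\sigma^{-2}$ has the beta law with parameters $(p-n+1)/2$ and $n/2$. Thus

$$
E\sigma=\frac{\Gamma(\frac{p-n}2)\,\Gamma(\frac{p+1}2)}{\Gamma(\frac{p-n+1}2)\,\Gamma(\frac p2)}=\frac{E\chi_p}{E\chi_{p-n}}.
$$

Theorem 1 is therefore an equality at every such size.

**Failure under a binding constraint.** Let $N=2$, $p\ge2$, $\rho(y)=|y|$ and $\mathcal W=\{(1,v):v\ge v_0\}$ with $v_0>0$. Put $f(v)=(1+v^2)^{1/2}|g+vZ|$, and let $\hat v$ minimize $|g+vZ|$ on $\mathbb R$. Then

$$
\rho_{\rm in}\rho_{\rm out}=\rho_0f(\max\{v_0,\hat v\}),\qquad \rho_{\rm OR}^2=\rho_0Ef(v_0).
$$

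For fixed $v$, the variable $s=f(v)/(1+v^2)$ has law $\chi_p$, and $\zeta=(1+v^2)\,ds/dv$ is an independent standard normal variable. We have $f'(v)=2vs+\zeta$, and $\hat v>v$ exactly when $\zeta<-vs$. With $\bar\Phi$ the normal tail function, it follows that

$$
\frac{E[\rho_{\rm in}\rho_{\rm out}]-\rho_{\rm OR}^2}{\rho_0}
=\int_{v_0}^\infty E\big[2vs\,\bar\Phi(vs)-\varphi(vs)\big]dv
=v_0\,E\big[\varphi(v_0s)-v_0s\,\bar\Phi(v_0s)\big]>0 .
$$

So Eq. (4) cannot be dropped from Theorem 1.

**The attainable opportunity losses.** Under the budget constraint alone, with $\alpha>1$, the finite positive limits $(\kappa,\kappa')$ produced by sequences of risk measures are exactly those with

$$
\frac{\alpha}{\alpha-1}\,\kappa\le\kappa'\le\kappa^2 . \tag{12}
$$

The upper bound is Eq. (11). The lower bound is the classical optimality of least squares. Indeed, given $Z$ and the least-squares residual, the minimizer in Eq. (5) is a fixed translate of the least-squares solution, which is a centered Gaussian vector. By Anderson's inequality [16], translation cannot increase the Gaussian measure of a centered ball. Hence $\kappa'/\kappa=\lim\sigma^2\ge\alpha/(\alpha-1)$.

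Conversely, take $1<\alpha'\le\alpha$, $t\ge0$, $m=\min\{\lfloor\alpha'N\rfloor,p-1\}$ and

$$
\rho(y)=\Big(\frac1m\sum_{\mu\le m}y_\mu^2\Big)^{1/2}+t|y_p|.
$$

In the normalization of Eq. (5), moving the minimizer of the first term by $O_P(N^{-1/2})$ makes $y_p=0$ and changes that term by $o_P(1)$. The square of the first term is uniformly strongly convex in $v$ with probability tending to one. The second term therefore leaves the limits $\rho_{\rm in}^2\to1-1/\alpha'$ and $\sigma^2\to\alpha'/(\alpha'-1)$ unchanged, while $\rho_{\rm OR}\to1+t\sqrt{2/\pi}$. Varying $\alpha'$ and $t$ fills the region (12).

## VI. Conclusion and future work

For conditionally Gaussian returns and nonbinding convex constraints, the mean–variance relation $\kappa'=\kappa^2$ is the equality case of an inequality valid for every risk measure of Section II and every system size. For Gaussian returns under the budget constraint, Eq. (12) shows that this inequality and the optimality of least squares are the only restrictions on $\alpha$, $\kappa$ and $\kappa'$. When sample risks are positive, the Pythagorean theorem of the Sharpe ratio extends to the same risk measures as an identity in mean square.

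Two questions remain open. For binding constraints we have proved only the approximate bound of Theorem 3, and we do not know whether $E[\rho_{\rm in}/c]\le\rho_{\rm OR}$ holds exactly. It would also be useful to extend the identity (10) from constraints to convex penalties, which would cover regularized portfolios.

## Appendix A: Calculations on faces

*Proof of Lemma 1.* Put $f(u,y)=|u|^{m-k}\psi(\xi)$.

Let $F$ be a $k$-face and $y\in\mathcal N_F$. The derivatives of $|u|$ and $\xi$ in the direction $\Pi_Fu$ are $\lambda|u|$ and $-\lambda\xi$. The integrand on the left of the lemma is therefore the divergence, in $u\in F$, of $f\,\Pi_Fu$.

Let $F'$ be a $(k-1)$-face and $u\in F'$. The integrand on the right, multiplied by $\varphi_d(y)$, is minus the divergence, in $y\in\mathcal N_{F'}$, of $f\varphi_d(y)(I-\Pi_{F'})u$.

The facets of $\mathcal N_{F'}$ are the cones $\mathcal N_F$ of the $k$-faces $F\supset F'$. If $\nu$ is the outer unit normal of $F$ along $F'$, then $-\nu$ is the outer unit normal of $\mathcal N_{F'}$ along $\mathcal N_F$. By the divergence theorem, both sides equal

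$$
\sum_{F'\subset F}\int_{F'}\int_{\mathcal N_F}f(u,y)\,\langle u,\nu\rangle\,\varphi_d(y)\,dy\,du .\qquad∎
$$

*Proof of Lemma 2.* Let $u$ and $v$ lie in the relative interiors of faces $F$ and $G$, and put $w=(1,v)$. They form a saddle point exactly when

$$
y:=\frac{Xw}{\sigma}\in\mathcal N_F,\qquad -Z^{\rm T}u\in\mathcal N_G .
$$

Since $X$ is almost surely injective, $F=U$ does not occur. Thus $0\notin\operatorname{aff}F$, and we may set $z=-Z^{\rm T}u/|u|$. We regard the direction space of $G$ as a subspace of $\{0\}\times\mathbb R^n$.

Let $u^0$ and $w^0$ be the points nearest the origin in the affine hulls of $F$ and $\{1\}\times G$. Both are nonzero. Let $M=\Pi_FX\Pi_G$, viewed as a map between the two direction spaces. The tangential conditions $\Pi_FXw=0$ and $\Pi_GX^{\rm T}u=0$ read

$$
M\,\Pi_Gw=-\Pi_FXw^0,\qquad M^{\rm T}\Pi_Fu=-\Pi_GX^{\rm T}u^0. \tag{A1}
$$

The right sides are nondegenerate Gaussian vectors, independent of each other and of $M$. Almost surely, Eq. (A1) has no solution if $\dim F\ne\dim G$, and exactly one solution in the affine hulls otherwise. The set of saddle points is thus finite. It is also nonempty and convex, so it is a single point.

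Let $\dim F=\dim G=k$. Change variables from the right sides of Eq. (A1) to $(u,v)$. The Jacobian is $(\det M)^2$. This linear case of the Kac–Rice formula [15] shows that the pair $(F,G)$ contributes

$$
\int_F\!\int_G\!\int_{\mathcal N_F}\!\int_{\mathcal N_G}\sigma\langle u,g\rangle\,\frac{q_{u,v}(y,z)}{\sigma^k|u|^k}\,E\big[(\det M)^2\,\big|\,y,z\big]\,dz\,dy\,dv\,du \tag{A2}
$$

to the expectation. Here $q_{u,v}$ is the density of $(y,z)\in\mathbb R^p\times\mathbb R^n$ for fixed $(u,v)$. The factor $\sigma^k|u|^k$ accounts for the normalization of $y$ and $z$.

To find this density, put $\hat u=u/|u|$ and $\theta=w/\sigma$. The vector $y=X\theta$ is standard normal. Given $y$, the vector

$$
X^{\rm T}\hat u=(\sigma\xi+\eta,\,-z)
$$

is $\xi\theta$ plus a standard normal vector in $\theta^\perp$. Dropping the first coordinate multiplies volumes in $\theta^\perp$ by $1/\sigma$. Hence

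$$
q_{u,v}(y,z)=\varphi_p(y)\varphi_n(z)\,\frac{\sigma\,\varphi(\sigma\xi+\eta)}{\varphi(\xi)},\qquad
\langle u,g\rangle=|u|(\sigma\xi+\eta). \tag{A3}
$$

Given $y$ and $z$ with $\Pi_Fy=0$ and $\Pi_Gz=0$, the matrix $M$ has the law of

$$
-\xi(\Pi_F\hat u)(\Pi_G\theta)^{\rm T}+\Pi_F(I-\hat u\hat u^{\rm T})\tilde X(I-\theta\theta^{\rm T})\Pi_G,
$$

where $\tilde X$ is an independent copy of $X$. Choose orthonormal bases whose first vectors lie along $\Pi_F\hat u$ and $\Pi_G\theta$. Then $M$ is a standard normal matrix with its first row multiplied by $(1-\lambda)^{1/2}$, its first column multiplied by $(1-\tilde\lambda)^{1/2}$, and $-\xi(\lambda\tilde\lambda)^{1/2}$ added to the corner entry.

A standard normal $k\times k$ determinant has second moment $k!$ and is uncorrelated with its corner cofactor. So, for $k\ge1$,

$$
E\big[(\det M)^2\,\big|\,y,z\big]=k!\,(1-\lambda)(1-\tilde\lambda)+(k-1)!\,\xi^2\lambda\tilde\lambda . \tag{A4}
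$$

For $k=0$ the value is $1$. Substitute Eqs. (A3) and (A4) into Eq. (A2) and use

$$
\sigma(\sigma\xi+\eta)\,\varphi(\sigma\xi+\eta)=-\partial_\xi\,\varphi(\sigma\xi+\eta).
$$

Summing over $F$, $G$ and $k$ gives Eq. (7). ∎

## Appendix B: General risk measures and feasible sets

Let $U\ni0$ be compact and convex, and first let $V\ni0$ be compact and convex. The value $\rho_{\rm in}(X)$ is Lipschitz in $X$, hence differentiable almost surely. Let $H$ be its gradient and $w$ any minimizer.

If a matrix $\Delta$ satisfies $\Delta w=0$, then $\rho_{\rm in}(X+t\Delta)\le\rho_{\rm in}(X)$ for all real $t$, so $\langle H,\Delta\rangle=0$. Every row of $H$ is therefore a multiple of $w$. By homogeneity, $\langle H,X\rangle=\rho_{\rm in}$. When $\rho_{\rm in}>0$ we thus have $H\ne0$, and $H$ determines $w=(1,v)$. This proves uniqueness.

By adding periods that $\rho$ ignores, we may assume $p\ge N$. Choose polytopes $U_j\to U$ and $V_j\to V$ in the Hausdorff metric, with $0\in\operatorname{int}U_j$ and $0\in V_j$. The optimal values converge, as do the expectations $E\rho(g)$. On $\{\rho_{\rm in}>0\}$ the minimizers converge almost surely, by uniqueness. Fatou's lemma gives Eq. (5).

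For unbounded $V$, apply this result to $V\cap\{|v|\le j\}$, with minimizer $v_j$. The values decrease to $\rho_{\rm in}$. Almost surely on $\{\rho_{\rm in}>0\}$, one of two things happens. If the infimum is attained, every minimizer equals $v_j$ for all large $j$, so it is unique. If it is not attained, then $|v_j|\to\infty$. Fatou's lemma shows that the second case has probability zero and gives Eq. (5). This completes the proof of Theorem 1.

## Appendix C: Proof of Theorem 3

Normalize so that $\Sigma=I$, $|w^{\rm OR}|=1$ and $E\rho(g)=1$. On $\mathcal W$ we have $|w|\ge1$ and $c(w):=\langle w,w^{\rm OR}\rangle/|w|\in(0,1]$.

For a nonempty compact set $\mathcal S\subset\mathbb R^N$ and an independent standard normal $g'\in\mathbb R^N$, put

$$
\Psi_{\mathcal S}=\min_{w\in\mathcal S}\max_{u\in U}\langle u,Xw\rangle,\qquad
\phi_{\mathcal S}=\min_{w\in\mathcal S}\max_{u\in U}\big\{|w|\langle u,g\rangle+|u|\langle g',w\rangle\big\}.
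$$

For standard normal $X$, the Gaussian min–max theorem [8,9] states that $\Pr(\Psi_{\mathcal S}<x)\le2\Pr(\phi_{\mathcal S}\le x)$. If $\mathcal S$ is convex, it also gives $\Pr(\Psi_{\mathcal S}>x)\le2\Pr(\phi_{\mathcal S}\ge x)$.

*Part (i).* For $\tau\ge1$ and $0<\gamma\le1$, let

$$
\mathcal W_\tau=\{w\in\mathcal W:|w|\le\tau\},\qquad \mathcal S=\{w\in\mathcal W_\tau:c(w)\le\gamma\},
$$

and suppose $\mathcal S\ne\emptyset$. For $w\in\mathcal S$ and $0<t\le\frac12$, the point $w_t=(1-t)w+tw^{\rm OR}$ lies in $\mathcal W_\tau$. Since

$$
|w_t|^2=\big((1-t)|w|+tc(w)\big)^2+t^2\big(1-c(w)^2\big),
$$

we have $0\le|w_t|-(1-t)|w|\le t(\gamma+t)$. Using $w_t$ as a trial point gives

$$
\phi_{\mathcal W_\tau}\le(1-t)\phi_{\mathcal S}+t(\gamma+t)\rho(g)+tL\,|\langle g',w^{\rm OR}\rangle|.
$$

Hence $E\phi_{\mathcal W_\tau}\le(1-t)E\phi_{\mathcal S}+t(\gamma+t+L)$.

Both auxiliary values are $\sqrt2L\tau$-Lipschitz in $(g,g')$. For $\ell>0$ put $s=2L\tau\sqrt\ell$. Gaussian concentration and the min–max theorem show that, with probability at least $1-4e^{-\ell}$,

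$$
\Psi_{\mathcal W_\tau}\le(1-t)\Psi_{\mathcal S}+t(\gamma+t+L)+2s\qquad\text{for all }0<t\le\tfrac12. \tag{C1}
$$

If $w^*\in\mathcal S$, both values $\Psi$ equal $\rho_{\rm in}$. Taking $t=\min\{\sqrt{2s},\frac12\}$ then gives

$$
\rho_{\rm in}\le\gamma+L+2\sqrt{2s}+4s .
$$

Let $J=\lceil1/L\rceil$. Apply this to all $\tau=2,4,8,\dots$ and $\gamma=1/J,2/J,\dots,1$, with $\ell=\log(4\tau J/\delta)$. The total failure probability is at most $\delta$. For a given minimizer, choose $\sigma\le\tau\le2\sigma$ and $c\le\gamma\le c+L$. Then $s\le4\epsilon$ and $L\le\epsilon$, which proves (i).

*Part (ii).* We use Lindeberg replacement, as in Ref. [17]. The estimates below are uniform over compact $\mathcal S\subset\mathcal W$. The assumptions give $|w|=O(1)$, $|u|=O(N^{-1/2})$ and $|u_\mu w_i|=O(N^{-3/2})$. By the Efron–Stein inequality, $\operatorname{Var}\Psi_{\mathcal S}=O(1/N)$.

For a fixed $\varepsilon>0$, replace $\mathcal S$ by an $\varepsilon$-net and $U$ by an $\varepsilon N^{-1/2}$-net, each with at most $e^{K_\varepsilon N}$ points. Independent centered entries with bounded fourth moments satisfy $E\|X_0\|=O(\sqrt N)$ [18], so the expected error is $O(\varepsilon)$.

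Next replace the min–max over the nets by

$$
-\frac1{\beta N}\log\sum_w\Big(\sum_ue^{\beta N\langle u,X_0w\rangle}\Big)^{-1},
$$

with error $O(K_\varepsilon/\beta)$. The third derivative of this function in any one entry of $X_0$ is $O(\beta^2N^2N^{-9/2})$. Replacing the $pN$ entries one at a time by normal variables therefore changes its mean by $O(\beta^2N^{-1/2})$. Letting $N\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$, we find that $E\Psi_{\mathcal S}$ differs from its Gaussian value by $o(1)$.

Taking $\mathcal S$ to be a single point gives $\bar\rho(w)=|w|+o(1)$ uniformly on $\mathcal W$. Thus $\rho_{\rm OR}=1+o(1)$ and $\rho_{\rm out}=\sigma+o(1)$.

Finally, take $\tau=K$, so that $\mathcal W_\tau=\mathcal W$, and note that $L\to0$. For fixed $\gamma$ and $t$, Eq. (C1) and the estimates of means and variances give

$$
\Psi_{\mathcal W}\le(1-t)\Psi_{\mathcal S}+t(\gamma+t)+o_P(1)
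$$

for the non-Gaussian matrix as well. Using a finite grid of values $\gamma$ with spacing at most $t$, we obtain $\rho_{\rm in}\le c+2t+o_P(1)$. Since $t$ is arbitrary, (ii) follows. ∎
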